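# Tight Depth-Width Tradeoffs in Approximating the Squared Norm with ReLU Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine, up to universal constant factors, the depth at which a ReLU network of any width $m\ge d+2$ uniformly approximates $\mathbf x\mapsto\|\mathbf x\|^2/d$ on $[0,1]^d$. At width $d+k$, with $2\le k\le d$, the necessary and sufficient depth for accuracy $\epsilon$ is of order $\log\frac1\epsilon\cdot\log\frac{4d}{k+\epsilon d}$. The lower bound applies to every strongly convex function and allows arbitrary weights. It exceeds the bound of Safran and Shamir by a factor of up to $\log^2 d$, and the bound from counting linear regions by a factor of up to $\log d$. The proof rests on an inequality for arrangements of half-spaces under log-concave measures. By a second argument, we show that at high accuracy the lower bound also holds in $L_2$, up to a doubly logarithmic factor.

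## 1 Introduction

A basic question about neural networks is how much depth it takes to make up for a lack of width. The question is most informative when it is asked about a single natural function. Safran and Shamir (2017) showed that curvature alone forces such a tradeoff: a ReLU network of width $m$ and depth $l$ has squared error $\Omega((2m)^{-4l})$ on any non-linear $C^2$ function. They also showed that for polynomials, the error can indeed decay exponentially with the depth.

Their lower bound examines one line at a time, so its rate of decay does not depend on the dimension $d$. However, a layer of width close to $d$ is almost fully occupied with passing on the input, and one expects such layers to make slow progress. Consider $\|\mathbf x\|^2/d$ at width $d+2$ and high accuracy $\epsilon$. The bound of Safran and Shamir requires depth $\Omega(\log(1/\epsilon)/\log d)$, and counting $d$-dimensional linear regions raises this to $\Omega(\log(1/\epsilon))$. Squaring the coordinates one after another takes depth $\mathcal O(d\log(1/\epsilon))$.

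In this paper, we show that none of these is the right answer. Our contributions are as follows:

- We prove that uniformly approximating a (normalized) strongly convex function at width $d+k\le 2d$ requires depth $\Omega\big(\log\frac1\epsilon\cdot\log\frac{4d}{k+\epsilon d}\big)$. We give a matching construction for the squared norm for all $k\ge2$. In the example above, the optimal depth is thus $\Theta(\log d\cdot\log(1/\epsilon))$.
- We prove that if half-spaces have total measure $\kappa$ under a log-concave distribution, then their arrangement has a cell of measure at least $e^{-40\kappa}$. This bound is the key to the previous item. It depends neither on the dimension nor on the number of half-spaces.
- We prove a lower bound for the $L_2$ error under the uniform distribution, which is the setting of Safran and Shamir. For sufficiently small $\epsilon$, it matches our construction up to a factor of order $\log\log(4d/k)$.
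- Finally, we combine these results with standard bounds for wide networks, and obtain the uniform tradeoff at every width $m\ge d+2$.

#### Related Work

The closest result is Theorem 4 of Safran and Shamir (2017), quoted above. Similar bounds appear in Yarotsky (2017) and Liang and Srikant (2017) for the uniform norm, and in Petersen and Voigtlaender (2018) for all $L_p$ norms. These works count linear pieces along a line, following Telgarsky (2016).

Full-dimensional linear regions were counted by Montúfar et al. (2014), Raghu et al. (2017) and Serra et al. (2018). The last of these exploits the fact that inactive neurons lower the rank of the map computed on a region, an observation we also use. Lai et al. (2026) combine a region count with the isodiametric inequality to obtain approximation lower bounds. Our Thm. 5 is this type of argument, with the dependence on $d$ made explicit. We are not aware of an earlier lower bound for strongly convex functions that exceeds order $\log(1/\epsilon)$ at any width above $d$.

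Another line of work studies narrow networks. Hanin and Sellke (2017) showed that $d+1$ is the least width that uniformly approximates all continuous functions. Optimal rates over smoothness classes are known at width $\mathcal O(d)$ (Siegel, 2023), in some cases at width $d+\mathcal O(1)$ (Liu and Chen, 2024), and for varying width and depth (Yang, 2024; Nagler, 2026). These rates concern the hardest function in a class and are polynomial in the depth. They do not determine the exponential rate for a specific function.

On the technical side, our construction uses the sawtooth expansion of $x^2$ due to Yarotsky (2017), and reserves neurons for the input and for a running value, as in Hanin (2019). What we add is a schedule that reuses neurons as they become free. Our inequality for half-spaces is similar in spirit to the inequality of Šidák (1967) for Gaussian measure and symmetric slabs. The random product sets in its proof resemble those in the disjointness protocol of Håstad and Wigderson (2007). The $L_2$ proof adapts Whitney's decomposition of a domain into pieces that are small compared with their distance to the boundary.

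## 2 Preliminaries

Vectors are written in bold, $\|\cdot\|$ is the Euclidean norm, and $[z]_+=\max\{0,z\}$. Logarithms are natural unless a base is shown. We write $c,C$ for positive universal constants, and $c_d,C_d$ for positive constants depending only on $d$. Their values may change between occurrences. Sums of sets are Minkowski sums.

**Neural networks.** A network of width $m$ with $L\ge1$ hidden layers is a composition of $L$ maps $\mathbf z\mapsto[W\mathbf z+\mathbf b]_+$, each with at most $m$ outputs, followed by an affine output. Its depth is $L+1$. The weights are unrestricted. By adding unused neurons, we may assume that every hidden layer has exactly $m$ neurons.

**Cells.** A neuron is *inactive* at $\mathbf x$ if its pre-activation is at most $0$. Let $N_t(\mathbf x)$ be the number of inactive neurons in layer $t$. A *cell of level $t$* is the set of points of $[0,1]^d$ with a given pattern of inactive neurons in layers $1,\dots,t$, provided it has positive volume. The only cell of level $0$ is the cube.

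By induction, each cell $P$ of level $t$ is convex, and the pre-activations of layer $t+1$ are affine on it. Thus $P$ is split into its *children*, the cells of level $t+1$ inside it, by at most $m$ hyperplanes. The output $g$ is affine on each cell of level $L$.

Suppose that $m=d+k$, and that some $n+k$ neurons of layer $t+1$ are inactive throughout a convex set $Q\subseteq P$. On $Q$, the output depends only on the other $d-n$ pre-activations, which are affine. Therefore
$$g\text{ is constant on each section of }Q\text{ parallel to some fixed }n\text{-dimensional subspace.}\tag{1}$$

**Approximation error.** The norms $\|\cdot\|_\infty$ and $\|\cdot\|_{L_2}$ are taken over $[0,1]^d$ with the uniform distribution. Let $q(\mathbf x)=\|\mathbf x\|^2/d$. In all our lower bounds, *$f$ is any continuous function on the cube such that $f-q$ is convex*. By scaling, the bounds apply to every continuous $\lambda$-strongly convex function, with $\epsilon$ replaced by $2\epsilon/(\lambda d)$.

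**Facts from convex geometry.** We use the following standard results.

- **(F1)** If $\mu$ has a log-concave density, then $\mu(\frac12S+\frac12S')^2\ge\mu(S)\mu(S')$ for Borel sets $S,S'$. Under $\mu$, every non-constant affine function has a log-concave density and a log-concave tail function (Prékopa, 1973). The uniform distribution on a convex body is an example.
- **(F2)** If a real random variable $U$ has a log-concave density, then $\Pr(|U|\le s\sqrt{\mathbb EU^2})\le Cs$ for all $s>0$ (Carbery and Wright, 2001).
- **(F3)** A convex subset of $\mathbb R^n$ of diameter $\rho$ has volume at most $(\pi e\rho^2/(2n))^{n/2}$. This follows from the isodiametric inequality.
- **(F4)** Every convex body in $\mathbb R^n$ lies between $\mathbf z+\mathcal E$ and $\mathbf z+n\mathcal E$, for some point $\mathbf z$ and some ellipsoid $\mathcal E$ centered at the origin. This is John's theorem.

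## 3 Narrow Networks; Uniform Approximation

We begin with our main lower bound.

**Theorem 1 (Inapproximability with narrow networks).** *There are universal constants $c,\epsilon_0>0$ with the following property. Let $1\le k\le d$ and $0<\epsilon\le\epsilon_0$. If a network $g$ of width $d+k$ with $L$ hidden layers satisfies $\|f-g\|_\infty\le\epsilon$, then*
$$L\ \ge\ c\,\log\frac1\epsilon\cdot\log\frac{4d}{k+\epsilon d}.$$

The idea is to follow a chain of large cells through the network. By Eq. (1), if $k+n$ neurons of a layer are inactive, the network forgets $n$ directions. It can afford this only where the cell is already very thin in those directions. Hence, on a cell of large volume, few neurons are inactive on average.

We would like to conclude that such a cell has a large child. Counting the patterns with at most $\kappa$ inactive neurons gives a child of relative volume about $(\kappa/m)^{\kappa}$, which would lead to $\log\log(d/k)$ in place of $\log(d/k)$. The next theorem removes the dependence on $m$.

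**Theorem 2 (Large cells).** *Let $\mu$ be a probability measure on $\mathbb R^d$ with a log-concave density. Let $A_1,\dots,A_m$ be half-spaces, and put $\kappa=\sum_i\mu(A_i)$. Then for some $I\subseteq\{1,\dots,m\}$,*
$$\mu\Big(\bigcap_{i\in I}A_i\cap\bigcap_{i\notin I}A_i^c\Big)\ \ge\ e^{-40\kappa}.$$

Independent half-spaces of measure at most $1/2$ show that only the constant $40$ can be improved. The proof appears in Subsection 6.1. We now deduce the lower bound.

*Proof of Thm. 1.* Let $m=d+k$, $T=\frac14\log(1/\epsilon)$ and $n_0=\max\{k,\epsilon^{1/28}d\}$. We take $\epsilon_0=(64\pi e^7)^{-4}$, so in particular $T\ge1$.

Suppose that $g$ is affine on a segment $[\mathbf a,\mathbf b]$ in the cube. Then
$$\frac{\|\mathbf a-\mathbf b\|^2}{2d}\le f(\mathbf a)+f(\mathbf b)-2f\Big(\frac{\mathbf a+\mathbf b}2\Big)\le4\epsilon.$$
By (F3), an $n$-dimensional convex set on which $g$ is affine has $n$-dimensional volume at most
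$$(4\pi e\,d\epsilon/n)^{n/2}.\tag{2}$$

Let $P$ be a cell of level $t<L$, and let $n$ be an integer with $n_0\le n\le d$. Fix $n+k$ neurons of layer $t+1$, and let $Q\subseteq P$ be the convex set on which they are all inactive. The sections of $Q$ in Eq. (1) obey the bound (2).

The projection of the cube orthogonally to these sections is a sum of $d$ segments of length at most $1$, in dimension $d-n$. Its volume is a sum of $\binom dn$ absolute determinants, each at most $1$. Thus
$$\operatorname{vol}(Q)\le(ed/n)^n(4\pi e\,d\epsilon/n)^{n/2}.$$
Since $k\le n$ and $m\le2d$, there are at most $(2ed/n)^{2n}$ ways to choose the neurons. A union bound gives
$$\operatorname{vol}\{\mathbf x\in P:N_{t+1}(\mathbf x)\ge n+k\}\le\big(64\pi e^7\epsilon\,(d/n)^7\big)^{n/2}\le\epsilon^{n/4}=e^{-Tn}.$$
For $n>d$, the set on the left is empty.

Write $\operatorname{vol}(P)=e^{-Tu}$. For $\mathbf X$ uniform on $P$, summing the tail probabilities gives
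$$\mathbb EN_{t+1}(\mathbf X)\le k+(n_0+u)+\sum_{n>n_0+u}e^{-T(n-u)}\le u+3n_0.$$
Apply Thm. 2 to the uniform distribution on $P$ and the half-spaces on which the neurons are inactive, ignoring neurons whose pre-activation is constant on $P$. We obtain a child of volume $e^{-Tu'}$, where
$$u'+3n_0\le(1+40/T)(u+3n_0).$$

Starting from the cube, where $u=0$, we reach a cell of level $L$ with $u+3n_0\le3n_0e^{40L/T}$. The network is affine on this cell, so Eq. (2) with $n=d$ gives $u\ge d$. Consequently,
$$L\ge\frac T{40}\log\Big(1+\frac d{3n_0}\Big).$$
Finally, let $R=\max\{1,d/(k+\epsilon d)\}$. Both $d/k$ and $1/\epsilon$ are at least $R$, so $d/n_0\ge R^{1/28}$. Hence the last logarithm is at least $c\log(4R)$. ∎

We complement Thm. 1 with a matching construction. With $s$ spare neurons, one can square $s$ coordinates in parallel. These coordinates need not be stored afterwards, so the number of spare neurons doubles.

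**Theorem 3 (Approximability).**

*(a) Let $2\le k\le d$ and $0<\epsilon<1$. Some network $g$ of width $d+k$ satisfies $\|q-g\|_\infty\le\epsilon$, and its number of hidden layers is at most*
$$\Big\lceil\log_4\frac1\epsilon\Big\rceil\cdot\Big\lceil\log_2\frac{6d}{k+\epsilon d}\Big\rceil.$$

*(b) Let $m>2d$ and $L\ge1$. Some network $g$ of width $m$ with $L$ hidden layers satisfies $\|q-g\|_\infty\le\frac14\lfloor(m-1)/d\rfloor^{-2L}$.*

*Proof.* Let $\psi(z)=z(1-z)$, so that $q(\mathbf x)=\frac1d\sum_i(x_i-\psi(x_i))$. For an integer $b\ge2$, let $\psi_b$ be the piecewise linear interpolant of $\psi$ at $0,1/b,\dots,1$. Let $\varphi_b$ be the piecewise linear function with values $0,1,0,1,\dots$ at these points. On $[0,1]$, both are linear combinations of the $b$ neurons $[z-j/b]_+$ with $0\le j<b$, and
$$\psi(z)=\psi_b(z)+b^{-2}\psi(\varphi_b(z)).$$
Writing $\varphi_b^j$ for the $j$-fold composition, we get
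$$0\le\psi(z)-\sum_{j=0}^{h-1}b^{-2j}\psi_b(\varphi_b^j(z))\le\tfrac14b^{-2h}.\tag{3}$$

We reserve one neuron per layer for a running value, initially $\frac1d\sum_ix_i$. To *process* a coordinate, we spend $b$ neurons in each of $h$ consecutive layers to produce the terms in Eq. (3). Each term is divided by $d$ and subtracted from the running value in the next affine map. The running value is always at least $q(\mathbf x)\ge0$, so the ReLU leaves it unchanged. Processing all coordinates at once, with $b=\lfloor(m-1)/d\rfloor$ and $h=L$, proves (b).

For (a), take $b=2$ and $h=\lceil\log_4(1/\epsilon)\rceil$. We retire $\lfloor\epsilon d\rfloor$ coordinates without processing them, at a cost of at most $\epsilon/4$ in accuracy. We then work in phases of $h$ layers.

If $r$ coordinates are retired, the next phase processes and retires $s=\min\{k-1+r,\,d-r\}$ more. Each of the other $d-r-s$ coordinates is carried by one neuron. The width is
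$$2s+(d-r-s)+1\le d+k.$$
Until the last phase, $k-1+r$ doubles in every phase. It starts at $k-1+\lfloor\epsilon d\rfloor\ge(k+\epsilon d)/3$, and we finish when it reaches $k-1+d\le2d$. This gives the stated number of phases. The total error is at most $\epsilon/4+4^{-h}/4\le\epsilon$. ∎

The extra logarithm is caused by the information that the ReLU discards. With the activation $|z|$, a single neuron computes both $\varphi_2(z)=1-|2z-1|$ and $\psi_2=\varphi_2/4$, so width $d+1$ and depth $\mathcal O(\log(1/\epsilon))$ suffice. In particular, Thm. 1 cannot be proved by an argument that uses only the number of linear pieces of the activation.

## 4 Narrow Networks; $L_2$ Approximation

We now turn to the average error, for which the same slowdown occurs.

**Theorem 4 (Inapproximability in $L_2$).** *There is a universal constant $c>0$, and for each $d$ a number $\epsilon_d>0$, with the following property. Let $1\le k\le d$, $0<\epsilon\le\epsilon_d$ and $\Lambda=\log\frac{e(d+k)}k$. If a network $g$ of width $d+k$ with $L$ hidden layers satisfies $\|f-g\|_{L_2}\le\epsilon$, then*
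$$L\ \ge\ c\,\log\frac1\epsilon\cdot\frac{\Lambda}{\log(4\Lambda)}.$$

By Thm. 3, this is optimal for $f=q$ and $k\ge2$, up to the factor $\log(4\Lambda)$. We do not know whether that factor can be removed.

The proof of Thm. 1 does not suffice here. It follows the largest cells, whereas the $L_2$ error is governed by typical ones, and the two can be very different. For $k\le d/2$, the half-spaces $\{x_i\le k/d\}$ leave a cell of volume $e^{-\Theta(k)}$ in the cube. The cell of a random point, however, has expected log-volume $-\Theta(k\log(d/k))$.

We therefore allow the volume to shrink at this faster rate, and control the shape of the cells as well. Suppose that about $\kappa$ neurons per layer can be inactive. We show that inside an $n$-dimensional slice, the log-volume of a typical cell drops by only $\mathcal O(n+\kappa)$ per layer, when averaged over many layers. It follows that order $\log(1/\epsilon)$ layers pass before substantially more directions become thin enough to forget. During that time, the number of directions the network can afford to forget grows by a factor of $\mathcal O(\Lambda)$. The formal proof appears in Subsection 6.3.

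## 5 Networks of Arbitrary Width

Above width $2d$, the usual count of linear regions already gives the right order.

**Theorem 5.** *Every network $g$ of width $m\ge d$ with $L$ hidden layers satisfies*
$$\|f-g\|_\infty\ge\frac1{4\pi e}\Big(\frac{em}d\Big)^{-2L}\qquad\text{and}\qquad\|f-g\|_{L_2}\ge\frac c{d^2}\Big(\frac{em}d\Big)^{-2L}.$$

The proof appears in Subsection 6.2. Thus, for strongly convex functions, the base $2m$ in the bound of Safran and Shamir can be replaced by $em/d$. By Thm. 3(b), this base is optimal up to a constant factor when $m>2d$. Collecting our results gives the full tradeoff.

**Corollary 1.** *Let $L^*(d,m,\epsilon)$ be the least number of hidden layers with which a network of width $m$ uniformly approximates $\|\mathbf x\|^2/d$ on $[0,1]^d$ to accuracy $\epsilon$. For all $d\ge1$ and $0<\epsilon\le\epsilon_0$,*
$$L^*(d,m,\epsilon)=\begin{cases}\Theta\Big(\log\dfrac1\epsilon\cdot\log\dfrac{4d}{m-d+\epsilon d}\Big),&d+2\le m\le2d,\\[3mm]\Theta\Big(1+\dfrac{\log(1/\epsilon)}{\log(m/d)}\Big),&m>2d,\end{cases}$$
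*where the hidden constants are universal.*

*Proof.* The first case follows from Thms. 1 and 3(a). The second follows from Thms. 5 and 3(b), since $b=\lfloor(m-1)/d\rfloor\ge2$ satisfies $b^2\ge b+1\ge m/d$. ∎

In particular, width $2d+1$ achieves accuracy $\epsilon$ with $\Theta(d\log(1/\epsilon))$ neurons. For $\epsilon\le1/d$, narrowing the layers to width $d+2$ increases the size $mL^*$ of the architecture by a factor of order $\log d$. Our lower bounds also cover width $d+1$, where we leave a matching construction open.

## 6 Proofs

### 6.1 Proof of Thm. 2

Replacing a half-space of measure above $1/2$ by its complement preserves the cells and decreases $\kappa$. Half-spaces of measure zero can be discarded. Up to null sets, we may therefore write $A_i=\{a_i>0\}$, where $a_i$ is affine and $\delta_i=\mu(A_i)\in(0,1/2]$.

By (F1), the function $s\mapsto\log\mu(a_i>s)$ is concave. It is finite near $0$ and tends to $0>\log\delta_i$ as $s\to-\infty$, so it has a supporting line of negative slope at $0$. After multiplying $a_i$ by a positive number, we have
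$$\mu(a_i>s)\le\delta_ie^{-s}\qquad\text{for all }s\in\mathbb R.\tag{4}$$

Let $J$ be a random set that contains each $i$ with probability $\delta_i$, and let each $\theta_i$ have density $e^{-2|\theta|}$ on $\mathbb R$. All these choices are independent. Define
$$S_+=\{\mathbf x:a_i(\mathbf x)\le\theta_i\ \ \forall i\notin J\},\qquad S_-=\{\mathbf x:a_i(\mathbf x)\le-\theta_i\ \ \forall i\notin J\}.$$
The set $\frac12S_++\frac12S_-$ avoids every $A_i$ with $i\notin J$, so it meets at most $2^{|J|}$ cells. If $p$ is the largest measure of a cell, then (F1) gives
$$p^2\ge4^{-|J|}\mu(S_+)\mu(S_-).$$

Let $\mathbf X,\mathbf Y$ be independent samples from $\mu$. Averaging over $J$ and the $\theta_i$ yields
$$p^2\ge\mathbb E\prod_iw_i\big(a_i(\mathbf X),a_i(\mathbf Y)\big),\qquad w_i(u,v)=\frac{\delta_i}4+(1-\delta_i)\Pr(u\le\theta_i\le-v).$$
By Jensen's inequality, it suffices to prove for each $i$ that
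$$\mathbb E\big[-\log w_i(a_i(\mathbf X),a_i(\mathbf Y))\big]\le80\,\delta_i.\tag{5}$$

We drop the index $i$. The function $-\log w$ is non-decreasing in both arguments. By Eq. (4), we may replace its arguments by independent variables $U,V$, each distributed as $\log\delta$ plus a standard exponential variable. Their density is at most $\delta e^{-u}$ everywhere. We distinguish three cases.

1. *$U,V\le-1$.* Then $\Pr_\theta(U\le\theta\le-V)=1-\frac12e^{2U}-\frac12e^{2V}$, whose negative logarithm is at most $e^{2U}+e^{2V}$. The expectation of this bound over the case is at most
$$2\delta\int_{-\infty}^{-1}e^u\,du\le\delta.$$

2. *$U+V\le-1$ and $\max\{U,V\}>-1$.* Say $U>-1$. Then $[U,-V]$ contains $[U,U+1]$, on which $|\theta|\le U+2$. So $-\log\Pr_\theta(U\le\theta\le-V)\le2(U+2)$. Counting also the symmetric possibility, the expectation is at most
$$4\delta\int_{-1}^\infty(u+2)e^{-u}\,du=8e\delta\le22\delta.$$

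3. *$U+V>-1$.* Since $\mathbb Ee^{3U/4}=4\delta^{3/4}$, this case has probability at most $16e^{3/4}\delta^{3/2}$. Here we use $w\ge\delta/4$. As $\sqrt\delta\log(4/\delta)\le4/e$, the contribution is at most $50\delta$.

In the first two cases, the factor $1-\delta$ in $w$ adds at most $-\log(1-\delta)\le2\delta$ in total. The sum is at most $75\delta$, which proves Eq. (5). ∎

### 6.2 Proof of Thm. 5

For a set $Q$ of positive volume, let $\operatorname{err}(Q)$ be the root mean square of $f-g$ over $Q$.

**Lemma 1.** *Let $Q\subseteq[0,1]^d$ be convex with positive volume. Suppose that $g$ is affine on every chord of $Q$ parallel to a unit vector $\mathbf v$, and let $\rho_*$ be the supremum of the lengths of these chords. Then $\operatorname{err}(Q)\ge c\rho_*^2/d^3$.*

*Proof.* Parametrize a chord of length $\rho$ by arc length, and let $\eta$ be the restriction of $f-g$ to it. For $0<s<\rho/3$,
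$$\eta(s)-2\eta(s+\rho/3)+\eta(s+2\rho/3)\ge\frac{2\rho^2}{9d}.$$
Apply the Cauchy–Schwarz inequality and average over $s$. This shows that the mean of $\eta^2$ on the chord is at least $c\rho^4/d^2$.

Let $\rho(\mathbf X)$ be the length of the chord through a uniform point of $Q$, and let $Q'$ be the projection of $Q$ along $\mathbf v$. Chord length is a concave function on $Q'$, so $\operatorname{vol}(Q)\ge\rho_*\operatorname{vol}_{d-1}(Q')/d$. Hence
$$\mathbb E[1/\rho(\mathbf X)]=\operatorname{vol}_{d-1}(Q')/\operatorname{vol}(Q)\le d/\rho_*.$$
Jensen's inequality gives $\mathbb E\rho(\mathbf X)^4\ge(\rho_*/d)^4$, and the claim follows. ∎

Each cell has at most $\sum_{j\le d}\binom mj\le(em/d)^d$ children. So the number of cells of level $L$ is at most $N=(em/d)^{dL}$, and one of them has volume at least $1/N$. The bound (2) holds for any network with $\epsilon=\|f-g\|_\infty$, and taking $n=d$ gives the first claim.

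For the second claim, Lemma 1 and (F3) give $\operatorname{err}(P)\ge cd^{-2}\operatorname{vol}(P)^{2/d}$ for every cell $P$ of level $L$. By convexity,
$$\|f-g\|_{L_2}^2\ge\frac c{d^4}\sum_P\operatorname{vol}(P)^{1+4/d}\ge\frac c{d^4}N^{-4/d}.\qquad∎$$

### 6.3 Proof of Thm. 4

Throughout, $m=d+k\le2d$ and $T=\frac18\log(1/\epsilon)$. We assume that $T$ is sufficiently large in terms of $d$. Let $\mathbf X$ be uniform on the cube, and let $P_t$ be the cell of level $t$ that contains it. Define
$$H_t=\mathbb E\log\frac1{\operatorname{vol}(P_t)},$$
which is the Shannon entropy of $P_t$. For $t<L$, define
$$K_t=\max\big\{N_{t+1}(\mathbf z):\mathbf z\in\tfrac14\mathbf X+\tfrac34P_t\big\},\qquad\kappa_t=\mathbb EK_t.$$

Let $\nu=\mathbb EN_{t+1}(\mathbf X)\le\kappa_t$. By subadditivity and concavity of entropy, the activation pattern of layer $t+1$ has entropy at most $\nu\log(em/\nu)$. This expression increases on $[0,m]$, so
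$$H_{t+1}-H_t\le\Lambda\max\{k,\kappa_t\}.\tag{6}$$

#### 6.3.1 The Axes of a Cell

For each cell $P$, fix an ellipsoid $\mathcal E_P=\{\mathbf v:\mathbf v^\top M_P\mathbf v\le1\}$ as in (F4) for its closure. Write its semi-axes as $e^{-y_j(P)}$, where $y_1(P)\ge\dots\ge y_d(P)\ge-C_d$. Then
$$\Big|\sum_jy_j(P)-\log\frac1{\operatorname{vol}(P)}\Big|\le C_d.$$

If $Q\subseteq P$ are cells and $D=\log(\operatorname{vol}(P)/\operatorname{vol}(Q))$, then
$$d^{-2}M_P\preceq M_Q\preceq C_de^{2D}M_P.\tag{7}$$
Indeed, $\mathcal E_Q\subseteq d\,\mathcal E_P$, which gives the first inequality. Thus all eigenvalues of $M_P^{-1/2}M_QM_P^{-1/2}$ are at least $d^{-2}$. Their product is at most $C_de^{2D}$, which gives the second.

We measure how thin the cells are beyond a given scale by
$$\Psi_r(P)=\sum_j[y_j(P)-r]_+,\qquad F_t(s)=\frac1T\int_s^{s+T}\mathbb E\Psi_r(P_t)\,dr.$$
Note that $F_t(0)\le H_t+C_d$. The next lemma shows that many inactive neurons require many thin directions.

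**Lemma 2.** *For $t<L$ and $0\le s\le T$, we have $\kappa_t\le4k+2F_t(s)/T$.*

*Proof.* Write $P=P_t$ and $\zeta=1/(dm)$. By Markov's inequality, $\operatorname{err}(P)\le\sqrt m\,\epsilon$ with probability at least $1-1/m$. With probability $(1-\zeta)^d\ge1-1/m$, the point $\mathbf X$ lies in the interior of the copy of $P$ shrunk by the factor $1-\zeta$ about the center of its ellipsoid. In that case $\mathbf X+\zeta\mathcal E_P\subseteq P$. Suppose that both events hold.

Let $\mathbf z$ attain the maximum defining $K_t$. By convexity, $\mathbf z+\frac\zeta4\mathcal E_P\subseteq P$. For $\mathbf v\in\frac\zeta4\mathcal E_P$, every neuron of layer $t+1$ that is inactive at $\mathbf z$ is inactive at one of $\mathbf z\pm\mathbf v$. Hence $N_{t+1}\ge K_t/2$ on at least half of this ellipsoid.

Since $P$ has at most $2^m$ children, some child $Q$ has at least $K_t/2$ inactive neurons in layer $t+1$ and satisfies $\operatorname{vol}(Q)\ge c_d\operatorname{vol}(P)$. In particular, $\operatorname{err}(Q)\le C_d\epsilon$.

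By Eq. (1) and Lemma 1, there is a subspace of dimension at least $K_t/2-k$ along which all chords of $Q$ have length at most $C_d\sqrt\epsilon=C_de^{-4T}$. By the Courant–Fischer theorem, at least $K_t/2-k$ of the $y_j(Q)$ are at least $4T-C_d$. By Eq. (7), the same holds for $P$, with a larger $C_d$. For large $T$, we obtain
$$K_t\le2k+2\,\#\{j:y_j(P)\ge3T\}\le2k+2\Psi_r(P)/T\qquad\text{for all }r\le2T.$$
The two exceptional events add at most $2$ to $\mathbb EK_t$, because $K_t\le m$. Averaging over $r\in[s,s+T]$ proves the lemma. ∎

#### 6.3.2 Entropy Inside a Slice

We first need a one-dimensional estimate.

**Lemma 3.** *Let $U$ have a log-concave density and mean $\bar u$, and put $\beta=\Pr(15|U-\bar u|\ge|\bar u|)$. There is a partition of $\mathbb R\setminus\{0\}$ into intervals $J$, each with $0\notin2J-J$, such that the interval containing $U$ has entropy at most $C\beta$.*

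*Proof.* Let $\alpha=\frac45|\bar u|$, or $\alpha=1$ if $\bar u=0$. Use the intervals $\pm[\alpha(3/2)^i,\alpha(3/2)^{i+1})$ for $i\in\mathbb Z$. Each satisfies $0\notin2J-J$. Let $p_J=\Pr(U\in J)$. By (F2) and Markov's inequality, the $p_J$ are bounded by geometrically decaying sequences on both sides of the scale $\sqrt{\mathbb EU^2}$. Hence $\sum_Jp_J^{1/4}\le C$.

We claim that some interval $J_0$ has $1-p_{J_0}\le4\beta^2$. This is trivial if $\beta>1/2$. Otherwise $\bar u\ne0$, and we take the interval $J_0$ containing $\bar u$. It contains all points at distance less than $|\bar u|/5$ from $\bar u$. Apply (F1) to the sets $\{|U-\bar u|\ge|\bar u|/5\}$ and $\{|U-\bar u|<|\bar u|/15\}$. This gives $\beta^2\ge(1-p_{J_0})(1-\beta)$, which proves the claim.

Since $p\log(1/p)\le\min\{1-p,\,Cp^{3/4}\}$, the entropy is at most
$$4\beta^2+C\sum_{J\ne J_0}p_J^{1/2}p_J^{1/4}\le4\beta^2+2C\beta\sum_Jp_J^{1/4}\le C\beta.\qquad∎$$

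The next lemma replaces the factor $\Lambda$ in Eq. (6) by an additive term proportional to the dimension of a slice.

**Lemma 4.** *There is a universal constant $B\ge1$ such that the following holds. Let $P$ be a cell of level $t$, let $V$ be a subspace of dimension $n\ge1$, and let $t+h\le L$. Then, conditionally on $P_t=P$,*
$$\mathbb E\log\frac{\operatorname{vol}_n(P\cap(\mathbf X+V))}{\operatorname{vol}_n(P_{t+h}\cap(\mathbf X+V))}\le C_d+Bnh+B\sum_{i=t}^{t+h-1}\mathbb EK_i.$$

*Proof.* Condition also on the slice $S=P\cap(\mathbf X+V)$, on which $\mathbf X$ is uniform. All volumes in this proof are $n$-dimensional. We reveal information about $\mathbf X$ in stages, maintaining the following invariant:

> After stage $i$, the point $\mathbf X$ is conditionally uniform on a convex set $W_i\subseteq S$ with $2W_i-W_i\subseteq P_i$.

The *cost* of a step is the expected decrease in the log-volume of this set. Since $W_{t+h}\subseteq P_{t+h}\cap S$, it suffices to bound the total cost.

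*Stage $t$.* By (F4), choose affine coordinates in which $S$ lies between the balls of radii $1$ and $n$. Partition its interior into the maximal dyadic cubes $W$ for which $2W-W$ lies in that interior. Reveal the cube $W_t$ containing $\mathbf X$. Its side is at least $c_d\operatorname{dist}(\mathbf X,\partial S)$. For $0<s<1$, this distance is below $s$ with probability at most $1-(1-s)^n\le ns$. So the cost is at most $C_d$.

*Stage $i+1$, first step.* Write $W=W_i$. Let $\mathbf X'$ be uniform on $W$ and conditionally independent of $\mathbf X$. Reveal $\mathbf Z=\mathbf X+\mathbf X'/30$. Now $\mathbf X$ is uniform on
$$W'=W\cap(\mathbf Z-W/30).$$
The cost is the mutual information between $\mathbf X$ and $\mathbf Z$, which equals the differential entropy of $\mathbf Z$ minus that of $\mathbf X'/30$. Since $\mathbf Z\in\frac{31}{30}W$, it is at most $n\log31$.

Let $\bar{\mathbf x}$ be the barycenter of $W'$, and put $\mathbf X_\pm=\bar{\mathbf x}\pm15(\mathbf X-\bar{\mathbf x})$. We have $W'-W'\subseteq(W-W)/30$ and $\mathbf X\in W$. Therefore
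$$\mathbf X_\pm\in\tfrac32W-\tfrac12W\subseteq\tfrac14\mathbf X+\tfrac34(2W-W)\subseteq\tfrac14\mathbf X+\tfrac34P_i.$$
In particular, $N_{i+1}(\mathbf X_\pm)\le K_i$.

*Stage $i+1$, second step.* Let $U_j$ be the pre-activation of neuron $j$ of layer $i+1$ at $\mathbf X$. It is affine on $P_i$. If it is constant on $P_i\cap S$, the neuron does not split this set and we ignore it. Otherwise, $U_j$ has a conditionally log-concave density, and we define $\bar u_j$ and $\beta_j$ as in Lemma 3.

Whenever $15|U_j-\bar u_j|\ge|\bar u_j|$, neuron $j$ is inactive at one of $\mathbf X_\pm$. Hence $\sum_j\beta_j$ is at most twice the conditional expectation of $K_i$.

Reveal, for each $j$, the interval $J_j$ of Lemma 3 that contains $U_j$, and let $W_{i+1}\subseteq W'$ be the resulting convex set. The cost is the joint entropy of these intervals. By subadditivity and Lemma 3, its expectation is at most $C\,\mathbb EK_i$.

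Finally, $2W_{i+1}-W_{i+1}\subseteq P_i\cap S$. On this set, the $j$-th pre-activation takes values in the interval $2J_j-J_j$, so it does not change sign. Thus $2W_{i+1}-W_{i+1}\subseteq P_{i+1}$, and the invariant is restored. Summing the costs proves the lemma. ∎

#### 6.3.3 Growth of the Thin Directions

We apply Lemma 4 to the span of the shortest axes of a cell. Moving the scale $r$ by $Bh$ then cancels the term $Bnh$.

**Lemma 5.** *For $h\ge1$, $t+h\le L$ and $s\ge0$,*
$$F_{t+h}(s+Bh)\le F_t(s)+B\sum_{i=t}^{t+h-1}\kappa_i+C_d\Big(1+\frac{h^2}T\Big).$$

*Proof.* Condition on $P_t=P$, and write $Q=P_{t+h}$ and $D=\log(\operatorname{vol}(P)/\operatorname{vol}(Q))$. There are at most $2^{mh}$ possibilities for $Q$. So $\Pr(D>mh+a)\le e^{-a}$ for $a\ge0$, and $\mathbb E[D-mh]_+\le1$.

Put $r'=r+Bh$. Call $r$ *regular* if $|y_j(P)-r|>(m+B)h$ for all $j$. The other values of $r$ form a set of length at most $C_dh$. For every $r$, Eq. (7) gives
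$$\mathbb E\Psi_{r'}(Q)\le\Psi_r(P)+C_dh.$$
After averaging over $r\in[s,s+T]$, the irregular values therefore account for the term $C_dh^2/T$. It remains to show that for regular $r$,
$$\mathbb E\Psi_{r'}(Q)\le\Psi_r(P)+B\sum_{i=t}^{t+h-1}\mathbb EK_i+C_d.\tag{8}$$

Let $n=\#\{j:y_j(P)>r\}$, and let $V$ be the span of the $n$ shortest axes of $\mathcal E_P$. Let $M_1,M_2$ be the diagonal blocks of $M_Q$ with respect to $V\oplus V^\perp$. Since $M_Q$ is positive definite, $M_Q\preceq2(M_1\oplus M_2)$. By Eq. (7) and regularity:

- every eigenvalue $e^{2y}$ of $M_1$ has $y\ge r'-C_d$;
- every eigenvalue $e^{2y}$ of $M_2$ has $y\le r'+D-mh+C_d$.

By monotonicity of eigenvalues,
$$\Psi_{r'}(Q)\le\tfrac12\log\det M_1-nr'+d\,[D-mh]_++C_d.\tag{9}$$
If $n=0$, the first two terms are absent and Eq. (8) follows. Assume that $n\ge1$.

The cell $Q$ lies in a translate of $d\,\mathcal E_Q$, and the largest section of an ellipsoid parallel to $V$ is the central one. Thus
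$$\tfrac12\log\det M_1\le-\log\operatorname{vol}_n(Q\cap(\mathbf X+V))+C_d.$$
Let $P'$ be the projection of $P$ onto $V^\perp$. By Jensen's inequality and (F4),
$$\mathbb E\big[-\log\operatorname{vol}_n(P\cap(\mathbf X+V))\big]\le\log\frac{\operatorname{vol}_{d-n}(P')}{\operatorname{vol}(P)}\le\sum_{j\le n}y_j(P)+C_d=\Psi_r(P)+nr+C_d.$$
Combining these two bounds with Lemma 4, we get
$$\mathbb E\big[\tfrac12\log\det M_1\big]\le\Psi_r(P)+nr'+B\sum_{i=t}^{t+h-1}\mathbb EK_i+C_d.$$
Substituting this into Eq. (9) proves Eq. (8). ∎

We can now finish the proof of Thm. 4. Let $\tau=\lfloor T/(4B)\rfloor$ and $u_t=k+H_t/T$.

Fix $t\le t'<L$ with $t'-t\le\tau$. Split the layers between $t$ and $t'$ into at most $\lceil\sqrt T\rceil$ blocks, each of length at most $\lceil\sqrt T\rceil$. Applying Lemma 5 to each block gives
$$F_{t'}(B(t'-t))\le H_t+B\sum_{i=t}^{t'-1}\kappa_i+C_d\sqrt T.$$
Since $B(t'-t)\le T$, Lemma 2 applies. For large $T$, it yields
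$$\kappa_{t'}\le5u_t+\frac{2B}T\sum_{i=t}^{t'-1}\kappa_i.$$
As $2B\tau/T\le1/2$, induction on $t'$ gives $\kappa_{t'}\le10u_t$. By Eq. (6), for all $t\le t'\le\min\{t+\tau,L\}$,
$$u_{t'}\le u_t+\frac\tau T\cdot10\Lambda u_t\le4\Lambda u_t.$$
Since $u_0=k$, we conclude that $u_L\le k(4\Lambda)^{\lceil L/\tau\rceil}$.

On the other hand, $\operatorname{err}(P_L)\le2\epsilon$ with probability at least $1/2$. In that event, Lemma 1 shows that $P_L$ has diameter at most $C_de^{-4T}$. Hence $H_L\ge2dT-C_d\ge dT$, and so $u_L\ge m$. Comparing the two bounds on $u_L$ gives
$$L+\tau\ge\tau\,\frac{\log(m/k)}{\log(4\Lambda)}\ge c\,T\,\frac\Lambda{\log(4\Lambda)},$$
where we used $m/k\ge2$. Finally, since $m\le2d$, Thm. 5 gives $L\ge cT$ for large $T$. Therefore $L+\tau\le CL$, and the theorem follows. ∎
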